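# An iterated-logarithm law for quickest detection of a quantum change of unknown size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small coherent error $\theta$ in a quantum channel can be exposed after about $1/|\theta|$ uses, with no risk of a false alarm. This Heisenberg scaling survives if either the size of the error or the time of its onset is unknown. We show that it fails when both are unknown, and we determine the loss. For every smooth family of channels that admits Heisenberg scaling, with strength $\omega$, we construct a detector that never raises a false alarm and has worst-case mean delay at most $(1+\epsilon)\log\log(1/|\theta|)/(\pi\omega|\theta|)$ for all small $\theta$. No detector free of false alarms can improve the constant $1/\pi$ on more than a vanishing fraction of the scales of $\theta$, even with unlimited quantum memory. At a finite mean false alarm time $\gamma$, the minimax loss is a factor $\pi^{-1}\log\log\gamma$. The constant is that of quantum ordered search: the Zeno effect forces the detector to search for the order of magnitude of the change. The same law holds for a completely unknown qubit unitary.

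---

A gate that loses its calibration and a sensor that starts to pick up a field pose the same problem. Something changes at an unknown moment, by an unknown amount, and one wants to notice it soon. Quickest change-point detection formalizes this as a trade-off between the mean detection delay and the mean time $\bar T_{\rm FA}$ to a false alarm [1–3].

Quantum change points were first studied as a problem of locating the change in a finite record of states [4,5]. That approach has since been extended to Hamiltonians [6] and to changes of unknown amplitude [7]. Fanizza, Hirche and Calsamiglia [8] introduced the quickest detection problem. They found that a change of state $\rho\to\sigma$ has optimal delay $\log\bar T_{\rm FA}/D(\sigma\|\rho)$, and that to leading order $\sigma$ need only be known to lie in a finite family. Grootveld *et al.* [9] removed this last restriction. For a known pair of channels, Ref. [8] gave upper and lower bounds in terms of regularized divergences, which are now known to coincide [10]. For Hamiltonians, Flammia *et al.* [11] detect any change above a preset size $\theta$ with delay $O(\theta^{-2}\log\bar T_{\rm FA})$, using only single-qubit operations.

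Is ignorance of the post-change *channel* also free of charge? The question is sharpest for coherent changes. There the divergences of Ref. [8] are infinite, false alarms can be excluded altogether, and the natural scale of the delay is the Heisenberg time $1/|\theta|$ [12]. There is an obstacle with no analogue for streams of states. To catch a large change quickly the detector must look often, and by the Zeno effect [13] looking often freezes the response to a small change. Alternating between Ramsey experiments of all dyadic lengths up to $\bar T_{\rm FA}$ avoids the conflict, but costs a factor $\log \bar T_{\rm FA}$.

Our main result is that the optimal cost is exponentially smaller, though still unbounded: it is $\pi^{-1}\log\log\bar T_{\rm FA}$. Both halves of the proof borrow from the theory of searching an ordered list. The lower bound uses the harmonic weights and the Hilbert inequality of Høyer, Neerbek and Shi [14]. The detector uses a wave packet that is broad in the logarithm of position and contracts towards an unknown point, as in the recent algorithm of Carolan and Childs [15]. Our problem, however, offers no list, no comparison oracle and no starting signal. The new step is to show that the detector's own monitoring supplies the comparisons, and that every strategy is subject to them. An iterated logarithm also occurs in classical tests of an unknown small mean [16]. That one pays for the control of false alarms and is present when the starting time is known, whereas ours then disappears.

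We first state the two main theorems and prove them in turn. We then treat unknown unitaries and close with open questions. The technical lemmas are proved in the Supplemental Material (SM).

***Setting and results:—*** Let $\mathcal N_\theta$ be a family of finite-dimensional channels whose Kraus operators $A_i(\theta)$ are twice continuously differentiable near $\theta=0$. The $n$-th use of a device applies $\mathcal N_0$ if $n\le\nu$ and $\mathcal N_\theta$ if $n>\nu$. Both $\nu\ge0$ and $\theta\neq0$ are unknown.

The strategies are those of Ref. [8]. A strategy has a quantum memory, possibly infinite-dimensional. After each use it applies an instrument to the output and the memory, chosen according to the earlier outcomes. The instrument produces a discrete outcome $X_n$ and the next input. The alarm time $T$ is a stopping time of the outcomes. We write $P^\theta_\nu,\mathbb E^\theta_\nu$ for probabilities and expectations under a change, $P_\infty,\mathbb E_\infty$ in its absence, and $X^\nu=(X_1,\dots,X_\nu)$. The figures of merit are $\bar T_{\rm FA}=\mathbb E_\infty[T]$ and

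$$\bar\tau^\star(\theta)=\sup_{\nu,\,x^\nu}\mathbb E^\theta_\nu[T-\nu\,|\,T>\nu,X^\nu=x^\nu],\qquad \bar\tau(\theta)=\sup_{\nu}\mathbb E^\theta_\nu[T-\nu\,|\,T>\nu].\tag{1}$$

The suprema run over conditions of positive probability, and $\bar\tau\le\bar\tau^\star$. We call a strategy *silent* if $P_\infty(T<\infty)=0$. Logarithms are natural.

With all operators evaluated at $\theta=0$, let $h=i\sum_iA_i^\dagger A_i'$, and let $\mathcal S$ be the space of Hermitian operators in the span of the products $A_i^\dagger A_j$. We assume throughout that

$$\omega:=\min_{X\in\mathcal S}\|h-X\|>0 .\tag{2}$$

This is the necessary and sufficient condition for Heisenberg scaling in the estimation of $\theta$ [17]. For unitary channels $e^{-i\theta h}$, the number $\omega$ is half the width of the spectrum of $h$. Below, $\theta_0\in(0,1/e)$ is a small constant that depends only on the family.

If either $\theta$ or $\nu$ is known, silent strategies achieve a mean delay $O(1/|\theta|)$ (SM, Sec. E). When neither is known, we have the following two bounds.

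**Theorem 1 (Achievability).** *For every $\epsilon>0$ there are a silent strategy and a constant $C_\epsilon$ such that, for all $0<|\theta|\le\theta_0$,*

$$\bar\tau^\star(\theta)\le(1+\epsilon)\,\frac{\log\log(1/|\theta|)}{\pi\omega|\theta|}+C_\epsilon .\tag{3}$$

The converse limits the number of scales on which one strategy can be fast. An *octave* is an interval $(2^{-j-1},2^{-j}]$ with $j=0,1,\dots$

**Theorem 2 (Optimality).** *There is a constant $C$, depending only on the family, with the following property. For every strategy and every $\ell\ge1$, at most $C\ell^7e^{\ell}$ octaves contain a value $|\theta|$ with*

$$1/\bar T_{\rm FA}\le|\theta|\le\theta_0\qquad\text{and}\qquad\bar\tau(\theta)\le\frac{\ell}{\pi\omega|\theta|}.\tag{4}$$

For a silent strategy, take $\ell=(1-\epsilon)\log J$. Only $O(J^{1-\epsilon}\log^7J)$ of the first $J$ octaves can then contain a change detected with delay below $(1-\epsilon)\log\log(1/|\theta|)/(\pi\omega|\theta|)$. So the constant in (3) is optimal on almost all scales.

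The theorems also give the minimax trade-off at finite false alarm time:

$$\inf_{\bar T_{\rm FA}\ge\gamma}\ \sup_{0<|\theta|\le\theta_0}\ \omega|\theta|\,\bar\tau^\star(\theta)\ \sim\ \frac{\log\log\gamma}{\pi}\qquad(\gamma\to\infty),\tag{5}$$

and likewise for $\bar\tau$. For the upper bound, stop the strategy of Theorem 1 at time $\lceil\gamma\rceil$ at the latest. Then (3) covers $|\theta|\ge1/\gamma$, and $\bar\tau^\star\le\lceil\gamma\rceil$ covers smaller changes. The lower bound follows from Theorem 2, because $[1/\gamma,\theta_0]$ meets $\log_2\gamma-O(1)$ octaves.

The family enters the proofs only through two facts from error-corrected metrology [17,18], whose proofs we recall in the SM.

**Lemma 3.** *(i) A fixed encoding and decoding turn one use of $\mathcal N_\theta$ into a qubit channel $\mathcal L_\theta$ that has one Kraus operator $e^{-i\omega\theta\sigma_z}+O(\theta^2)$ and all others $O(\theta)$. In particular $\mathcal L_0=\mathrm{id}$, and $\mathcal L_\theta$ is within $O(\theta^2)$ of the gate $e^{-i\omega\theta\sigma_z}$ in diamond norm.*

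*(ii) There are a Stinespring isometry $S$ of $\mathcal N_0$ and a Hermitian matrix $G_0$ with $\|S^\dagger G_0S\|=\omega$, such that $e^{-i\theta G_0}S$ is within $O(\theta^2)$ of a Stinespring isometry of $\mathcal N_\theta$.*

***Achievability:—*** We first build a detector for the phase gate $e^{-i\theta\sigma_z}$ that fires in time with high probability. We then pass to mean delays and general channels.

Let $H$ and $\alpha$ be Hermitian operators on the memory, with $\|H\|\le1$ and $\alpha\ge0$. At each step, apply the isometry

$$\mathcal J=\sqrt{(1+H)/2}\otimes|0\rangle+\sqrt{(1-H)/2}\otimes|1\rangle$$

and send the qubit through the gate. Then apply a two-outcome instrument whose outcome "continue" has the Kraus operator $(1+\alpha)^{-1}\mathcal J^\dagger$. The other outcome is the alarm. A step without alarm acts on the memory by the contraction

$$Z_\theta=(1+\alpha)^{-1}(\cos\theta-i\sin\theta\,H).\tag{6}$$

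If the initial state $\Phi$ satisfies $\alpha\Phi=0$, then $Z_0\Phi=\Phi$. The detector is silent, and it is still in the state $\Phi$ whenever the change arrives.

Our memory consists of two particles on a line, with positions $y$ and $x$. For the first, let $\Sigma=\operatorname{sign}(y)$, and let $D$ be the momentum $-i\partial_y$ clipped to $[-1,1]$. Fix an even normalized Schwartz function $c(y)$ whose momenta lie in $[-1,1]$. For the second, let $V=-\operatorname{sign}(-i\partial_x)$. Given $0<\epsilon<1/2$, set

$$H=\epsilon\,D\otimes1+(1-\epsilon)\,\Sigma\otimes V,\qquad \alpha(x)=\begin{cases}\exp(-|x|^{-1/\epsilon}),&x<0,\\0,&x\ge0.\end{cases}\tag{7}$$

The initial state is $\Phi=c\otimes\varphi_0$, where

$$\varphi_\lambda(x)=\frac{1_{x>0}}{\sqrt{2\pi}}\int g(\xi)\,e^{-i\lambda\xi}\,x^{-1/2+i\xi}\,d\xi .\tag{8}$$

Here $g$ is smooth, is supported in $[-\kappa,\kappa]$, and has $\|g\|_2=1$. Plancherel's theorem in the variable $\log x$ gives $\|\varphi_\lambda\|=1$.

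The intuition is as follows. After a change, the Zeno effect excludes the region where $\alpha(x)\gg|\theta|$, while the region where $\alpha(x)\ll|\theta|$ is hardly observed. Alarms come from a thin layer between the two, whose position depends on $\theta$. The operator $V$, compressed to a half-line, contracts a packet like (8) towards the endpoint, wherever that endpoint is. The contraction is by a factor close to $e^{-\pi}$ every $1/|\theta|$ steps. The layer has width of order $(\log1/|\theta|)^{-1-\epsilon}$, which produces the iterated logarithm. Meanwhile $y$ drifts in the direction given by the sign of $\theta$, so the packet contracts for either sign.

**Lemma 4.** *For all $0<\epsilon<1/2$ and $\delta>0$ one can choose $g$ so that $\|Z_\theta^n\Phi\|^2\le\delta$ whenever $\theta\ne0$ is small enough and*

$$n\ge(1-\epsilon)^{-4}\,\frac{\log\log(1/|\theta|)}{\pi|\theta|}.$$

The proof, given in the SM, rests on an exact solution for the absorbing layer.

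Now fix an integer $q\ge3$, take $\delta=q^{-3}/2$, and run this detector on the channel $\mathcal L_\theta$ of Lemma 3. Let $N$ be the number of steps that Lemma 4 requires for the angle $\omega\theta$. Since $N\theta^2\to0$, for small $\theta$ the probability of no alarm in $N$ post-change uses is at most $q^{-3}$.

To control the mean, we interleave independent copies of the detector, labelled $m=0,1,\dots$, and stop at the first alarm. The uses $n\equiv1\pmod q$ are set aside. Every other use $n$ goes to copy $m$, where $q^m$ is the largest power of $q$ dividing $n$. Whatever $\nu$ is, copy $0$ receives $N$ post-change uses within $n_0=q\lceil N/(q-2)\rceil$ steps. Copy $m\ge1$ receives them within $n_m=q^{m+1}N$ steps. The delay exceeds $n_{m-1}$ only if $m$ copies fail, so

$$\bar\tau^\star(\theta)\le n_0+\sum_{m\ge1}n_m\,q^{-3m}\le\big(1+O(1/q)\big)N+q .\tag{9}$$

Taking $q$ large and renaming $\epsilon$ proves (3) for small $\theta$.

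On each use that was set aside, we send $|+\rangle$ through $\mathcal L_\theta$ and raise the alarm if we find $|-\rangle$. This test is silent. By Lemma 3(i), we can fix $\theta_0$ so that it fires with probability at least $\omega^2\theta^2/4$ for $|\theta|\le\theta_0$. Hence $\bar\tau^\star(\theta)\le4q/(\omega\theta)^2$, which is bounded on the remaining range of $\theta$. This proves Theorem 1. ∎

***Optimality:—*** We compare changes of very different sizes, each at the age when it has accumulated the same phase $s$. The corresponding states coincide at $s=0$. We show that they are nearly orthogonal once the alarm has sounded, and we bound the speed at which they separate. In this section, implied constants depend only on the family.

Fix a strategy. It suffices to treat large $\ell$, since the set defined by (4) grows with $\ell$. Put $\delta=\ell^{-4}$ and $r=\ell^{12}$. Suppose that positive numbers $\theta_1,\dots,\theta_K$ satisfy

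$$\theta_1\le r^{-2},\qquad\theta_{k+1}\le r^{-2}\theta_k,\qquad\theta_K\bar T_{\rm FA}\ge r,\qquad\pi\omega\theta_k\,\bar\tau(\theta_k)\le\ell .\tag{10}$$

We will show that $K=O(\ell^6e^\ell)$. This implies the theorem. Indeed, for a maximal such collection, every positive $\theta$ obeying (4) lies within a factor $r^2$ of some $\theta_k$, or above $r^{-2}$, or in $[1/\bar T_{\rm FA},r/\bar T_{\rm FA}]$. These sets meet $O((K+1)\log\ell)$ octaves. Negative changes are counted by applying the same argument to the family $\mathcal N_{-\theta}$.

We may assume $\bar T_{\rm FA}<\infty$. Otherwise replace $T$ by $\min(T,n)$, which preserves (10) for large $n$.

The first step is to make the strategy independent of time by adding a clock, in the manner of Howland [19]. Let the strategy go on running after the alarm. Purify its initial state and its instruments, keep the outcomes in registers, and dilate each channel use by the isometry $S$ of Lemma 3(ii). Let $\mathcal H_n$ be the space of all registers just after use $n+1$, when $n$ outcomes have been recorded. Let $\psi_n\in\mathcal H_n$ be the state in the absence of a change, and let $\Pi_n$ project onto the records with $T>n$. On $\mathcal H=\bigoplus_{n\ge0}\mathcal H_n$ define

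$$\Pi=\bigoplus_n\Pi_n,\qquad G=\bigoplus_nG_0\Pi_n,\qquad\Omega=\bar T_{\rm FA}^{-1/2}\bigoplus_\nu\Pi_\nu\psi_\nu ,\tag{11}$$

where $G_0$ acts on the output and environment of the latest use. The vector $\Omega$ has norm one because $\sum_{\nu\ge0} P_\infty(T>\nu)=\bar T_{\rm FA}$.

Let $W$ be the isometry that maps each $\mathcal H_n$ to $\mathcal H_{n+1}$ by applying the next instrument and then $S$. Extend $W$ to a unitary on a larger space, and extend $\Pi$ and $G$ by zero. Define a self-adjoint $H_k$, with $\|\theta_kH_k\|\le\pi$, by

$$W_k:=We^{-i\theta_kG}=e^{-i\theta_kH_k}.\tag{12}$$

Up to an error $O(m\theta_k^2)$, the vector $W_k^m\Omega$ describes a change of size $\theta_k$ that happened $m$ steps ago, in superposition over $\nu$. The perturbation is switched off after the alarm, which does not affect the distribution of $T$. The averaged probability of no alarm,

$$p_k(s)=\frac1{\bar T_{\rm FA}}\sum_{\nu\ge0}P^{\theta_k}_\nu\big(T>\nu+\lfloor s/\theta_k\rfloor\big),$$

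is nonincreasing. Since $P_\nu^{\theta_k}(T>\nu)=P_\infty(T>\nu)$, it satisfies $p_k(0)=1$ and

$$\int_0^\infty p_k(s)\,ds\le\theta_k\bar\tau(\theta_k)\le\frac{\ell}{\pi\omega}.\tag{13}$$

The role of the ordered list is played by the spectrum of $W$. Put $t_0=1/r$ and $t_j=\theta_j/r$ for $1\le j\le K$. Let $P_j$ be the spectral projector of $W$ onto $|W-1|\le t_j$. Then $Q_j=P_{j-1}-P_j$ selects a band of frequencies around $\theta_j$. The next lemma says that a change of size $\theta_k$ cannot reach the faster bands $j<k$, and that it leaves the slower bands $j>k$ when it is detected.

**Lemma 5.** *There are vectors $\phi_k(s)=e^{-isH_k}\phi_k(0)$ of norm at most one, with $\|\phi_k(0)-\Omega\|=O(\delta)$, such that $u_k:=(H_k-G)\phi_k$ has norm $O(1)$ and, for $0\le s\le\ell^3$:*

*(a) the vectors $(1-P_{k-1})\phi_k$, $(1-P_{k-1})H_k\phi_k$ and $P_ku_k$ have norm $O(\delta)$;*

*(b) $\|P_k\phi_k\|\le\sqrt{p_k(s)}+O(\delta)$ and $\|P_0G\phi_k\|\le\omega\sqrt{p_k(s)}+O(\delta)$.*

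Following Ref. [14], consider the weighted overlap

$$\Xi(s)=\frac1K\sum_{k<l}w_{kl}\langle\phi_k(s),\phi_l(s)\rangle,\qquad w_{kl}=\frac1{l-k+\ell^6}.$$

Its total weight is

$$L=\frac1K\sum_{k<l}w_{kl}=\sum_{n=1}^{K-1}\frac{1-n/K}{n+\ell^6}\ge\log\frac K{\ell^6}-2 .\tag{14}$$

For $k<l$ we have $P_{l-1}\le P_k$, so Lemma 5 gives $|\langle\phi_k,\phi_l\rangle|\le\sqrt{p_k(s)}+O(\delta)$. By (13), $p_k(\ell^3)=O(\ell^{-2})$. Therefore

$$\Xi(0)=L\,(1+O(\delta)),\qquad|\Xi(\ell^3)|=O(L/\ell).\tag{15}$$

In the derivative of an overlap the terms containing $G$ cancel:

$$\frac d{ds}\langle\phi_k,\phi_l\rangle=i\langle u_k,\phi_l\rangle-i\langle\phi_k,u_l\rangle .$$

Let $k<l$. By (a), the first term is $O(\delta)$. In the second, (a) lets us insert $P_{k-1}-P_l=\sum_{j=k}^lQ_j$ with error $O(\delta)$. It also lets us replace $u_l$ by $-G\phi_l$ under the projector $\sum_{k<j<l}Q_j\le1-P_{l-1}$. Thus

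$$\Big|\frac d{ds}\langle\phi_k,\phi_l\rangle\Big|\le\sum_{k<j<l}\|Q_j\phi_k\|\,\|Q_jG\phi_l\|+O\big(\|Q_ku_l\|+\|Q_l\phi_k\|+\delta\big).\tag{16}$$

The $Q_j$ are mutually orthogonal and $\sum_{n\ge1}(n+\ell^6)^{-2}\le\ell^{-6}$. By Cauchy–Schwarz, $\sum_{k}w_{kl}\|Q_ku_l\|=O(\ell^{-3})$ for each $l$, and $\sum_lw_{kl}\|Q_l\phi_k\|\le\ell^{-3}$ for each $k$.

For the main term we use Hilbert's inequality, $\sum_{m,n\ge1}a_mb_n/(m+n)\le\pi\|a\|_2\|b\|_2$. Apply it for each $j$ with $m=j-k$ and $n=l-j$, and then apply Cauchy–Schwarz in $j$. With (b), this gives

$$\begin{aligned}\sum_{k<j<l}w_{kl}\|Q_j\phi_k\|\,\|Q_jG\phi_l\|&\le\pi\Big(\sum_k\|P_k\phi_k\|^2\Big)^{1/2}\Big(\sum_l\|P_0G\phi_l\|^2\Big)^{1/2}\\&\le\pi\omega\sum_kp_k(s)+O(K\delta),\end{aligned}$$

where the sum on the left runs over all three indices. Altogether,

$$|\Xi'(s)|\le\frac{\pi\omega}K\sum_kp_k(s)+O(\ell^{-3}+L\delta).$$

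Integrating over $[0,\ell^3]$ and using (13) and (15), we obtain $L\,(1-O(1/\ell))\le\ell+O(1)$. Hence $L\le\ell+O(1)$, and (14) yields $K=O(\ell^6e^\ell)$. This proves Theorem 2. ∎

***Change point with an unknown unitary:—*** So far the direction of the change was known. Suppose now that a known gate on $\mathbb C^d$ turns into an arbitrary unitary. After undoing the known gate, this is a change from the identity to an unknown $U$. If $z_1,\dots,z_d$ are the eigenvalues of $U$, we measure its size by $\theta(U)=\frac12\max_{a,b}|\arg(z_a/z_b)|\in[0,\pi/2]$.

**Theorem 6.** *For every $d\ge2$ and $\epsilon>0$ there is a silent strategy such that*

$$\bar\tau^\star(U)\le(1+\epsilon)\binom d2\frac{\log\log(1/\theta(U))}{\pi\,\theta(U)}$$

*whenever $\theta(U)>0$ is small enough. Its delay is uniformly bounded for the larger values of $\theta(U)$.*

Theorem 2, applied to a one-parameter subgroup, shows that this is optimal for qubits, including the constant. For larger $d$ it is optimal up to the factor $\binom d2$.

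*Proof.* Store $d$ probes in the totally antisymmetric state, and assign the channel uses cyclically to the pairs $a<b$. For each pair, run the strategy of Theorem 1 for phase gates. To realize its gate, use controlled swaps to send probe $a$ through the channel if the qubit is in $|0\rangle$, and probe $b$ if it is in $|1\rangle$. Before the change this operation is the identity, so the strategy is silent.

In any eigenbasis of $U$, the antisymmetric state is a superposition of the ways to assign the $d$ eigenvectors to the $d$ probes. Every step commutes with the projectors onto these assignments, so the distribution of $T$ is a mixture over them. In each assignment, some pair sees the gate $e^{\pm i\theta(U)\sigma_z}$ up to a global phase. Theorem 1 applies to that pair, slowed down by the factor $\binom d2$. For larger changes, its one-step test fires with probability $\sin^2\theta(U)$. ∎

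***Conclusions:—*** Not knowing the post-change state costs nothing at leading order, but not knowing the size of a coherent change in a channel costs a factor $\pi^{-1}\log\log$. The factor is the same for every smooth family with Heisenberg scaling, and it arises only when the size and the time of the change are both unknown.

Several questions remain. We have not determined the optimal constant for an unknown unitary in dimension $d\ge3$, or the next term in (5). Our detector uses a noiseless infinite-dimensional memory. It would be useful to know how the loss behaves when the memory is small or imperfect.

### References

[1] E. S. Page, Biometrika **41**, 100 (1954).

[2] G. Lorden, Ann. Math. Statist. **42**, 1897 (1971).

[3] M. Pollak, Ann. Statist. **13**, 206 (1985).

[4] D. Akimoto and M. Hayashi, Phys. Rev. A **83**, 052328 (2011).

[5] G. Sentís, E. Bagan, J. Calsamiglia, G. Chiribella, and R. Muñoz-Tapia, Phys. Rev. Lett. **117**, 150502 (2016).

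[6] K. Nakahira, Identification of quantum change points for Hamiltonians, Phys. Rev. Lett. **131**, 210804 (2023).

[7] X. Chen and X. Ma, Quantum change point metrology, arXiv:2610.38345.

[8] M. Fanizza, C. Hirche, and J. Calsamiglia, Ultimate limits for quickest quantum change-point detection, Phys. Rev. Lett. **131**, 020602 (2023), arXiv:2208.03265.

[9] A. Grootveld, H. Yang, N. Sriranga, B. Chen, V. Gandikota, and J. Pollack, Asymptotically optimal quantum universal quickest change detection, arXiv:2602.02950.

[10] M. Gao, Z. Ji, and C. Liu, arXiv:2609.27196; J. Wang and Y. Yang, arXiv:2609.28635; L. Schmitt and D. Sutter, arXiv:2609.29885.

[11] S. T. Flammia, D. Khitrin, M. Ma, J. Sikora, Y. Tong, and A. Zheng, Autonomous Hamiltonian certification and changepoint detection, arXiv:2603.26655.

[12] A. Acín, Phys. Rev. Lett. **87**, 177901 (2001); V. Giovannetti, S. Lloyd, and L. Maccone, Phys. Rev. Lett. **96**, 010401 (2006).

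[13] B. Misra and E. C. G. Sudarshan, J. Math. Phys. **18**, 756 (1977); P. Facchi and S. Pascazio, Phys. Rev. Lett. **89**, 080401 (2002).

[14] P. Høyer, J. Neerbek, and Y. Shi, Algorithmica **34**, 429 (2002).

[15] J. Carolan and A. M. Childs, Optimal quantum algorithms for ordered search, arXiv:2609.34293.

[16] R. H. Farrell, Ann. Math. Statist. **35**, 36 (1964).

[17] S. Zhou and L. Jiang, PRX Quantum **2**, 010343 (2021).

[18] S. Zhou, M. Zhang, J. Preskill, and L. Jiang, Nat. Commun. **9**, 78 (2018).

[19] J. S. Howland, Math. Ann. **207**, 315 (1974).

[20] E. Knill and R. Laflamme, Phys. Rev. A **55**, 900 (1997).

[21] N. I. Muskhelishvili, *Singular Integral Equations* (Noordhoff, 1953).

---

## SUPPLEMENTAL MATERIAL

### A. Proof of Lemma 3

Let $S_\theta=\sum_iA_i(\theta)\otimes|i\rangle$, and write $S$ and $S'$ for its value and derivative at zero. Then $h=iS^\dagger S'$, which is Hermitian because $S_\theta^\dagger S_\theta=1$.

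(i) By duality between the operator norm and the trace norm, there is a Hermitian $Y$, orthogonal to $\mathcal S$, with $\|Y\|_1=1$ and $\operatorname{tr}Yh=\omega$. Since $1\in\mathcal S$, we can write $Y=(\varrho_0-\varrho_1)/2$ with two states $\varrho_0,\varrho_1$. Encode a qubit into purifications $|\bar0\rangle,|\bar1\rangle$ of these states whose supports on a noiseless ancilla are orthogonal. Then

$$\langle\bar a|A_i^\dagger A_j|\bar b\rangle=\delta_{ab}\operatorname{tr}\varrho_0A_i^\dagger A_j .$$

These are the Knill–Laflamme conditions [20], so some decoding makes $\mathcal L_0$ the identity.

Compose the encoding, $S_\theta$ and a dilation of the decoding. This gives a twice continuously differentiable Stinespring isometry $B_\theta$ of $\mathcal L_\theta$, with $B_0=1\otimes|e\rangle$ for some unit vector $e$. The matrix $iB_0^\dagger B_0'$ is the compression of $h$ to the code, which equals $\omega\sigma_z$ plus a multiple of the identity. Hence the Kraus operator $B_0^\dagger B_\theta$ is $e^{-i\omega\theta\sigma_z}+O(\theta^2)$ up to a phase. The Kraus operators belonging to vectors orthogonal to $e$ vanish at $\theta=0$, so they are $O(\theta)$.

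(ii) Write a minimizer in (2) as $X=S^\dagger(1\otimes M)S$ with $M$ Hermitian. Replace $S_\theta$ by $(1\otimes e^{i\theta M})S_\theta$, which dilates the same channel. Now $iS^\dagger S'=h-X$. The Hermitian matrix

$$G_0=iS'S^\dagger-iSS'^\dagger-S(h-X)S^\dagger$$

satisfies $G_0S=iS'$ and $S^\dagger G_0S=h-X$. Taylor's theorem finishes the proof. ∎

### B. Exact solution for an exponential absorber

Let $a$ be multiplication by $e^{-x}$ on $L^2(\mathbb R)$. In Secs. B and C, the letter $C$ denotes constants independent of $\epsilon,\kappa,g,\lambda$ and $\theta$.

**Lemma 7.** *Let $0<\epsilon<1/2$, let $\kappa\in(0,1]$ satisfy $\cosh^2(\pi\kappa)\le1+\epsilon$, and let $g$ be as in (8). For every $\lambda>0$ there is a smooth curve $\psi(t)$ in $L^2(\mathbb R)$ with*

$$\dot\psi=-(a+iV)\psi,\qquad\|\partial_t^j\psi\|\le C\kappa^j\quad(j=0,1,2).\tag{S1}$$

*As $\lambda\to\infty$ with $\epsilon$ and $g$ fixed,*

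$$\|\psi(0)-\varphi_\lambda\|\le C\sqrt\kappa+o(1),\qquad\sup_{t\ge(1+\epsilon)^2\lambda/\pi}\|\psi(t)\|\le C\sqrt\kappa+o(1).\tag{S2}$$

*Proof.* We use the standard reduction of a singular integral equation to a factorization problem [21]. For $|\xi|\le1$, put

$$E=\tanh\pi\xi,\qquad\mu=-\tfrac12+i\xi,\qquad u=z+\log(1+E),\qquad v=z+\log(1-E),$$

so that $u-v=2\pi\xi$. Define

$$f_+(\xi,z)=\frac{(2\pi)^\mu e^{-i\pi\mu/2}}{2i\cosh\pi\xi}\,\frac{\Gamma\big(\frac14+\frac v{2\pi i}\big)}{\Gamma\big(\frac34+\frac u{2\pi i}\big)},\qquad f_-(\xi,z)=\frac{(2\pi)^\mu e^{i\pi\mu/2}}{2i\cosh\pi\xi}\,\frac{\Gamma\big(\frac14-\frac u{2\pi i}\big)}{\Gamma\big(\frac34-\frac v{2\pi i}\big)}.$$

The function $f_\pm$ is analytic on $\pm\operatorname{Im}z\ge0$, because the arguments of the Gamma functions have positive real part there. For real $z=x$, Euler's reflection formula gives

$$\frac{f_+}{f_-}=e^{-i\pi\mu}\,\frac{\sin(\pi/4+iu/2)}{\sin(\pi/4-iv/2)}=\frac{1+ie^u}{1-ie^v}=\frac{a+i+iE}{a-i+iE}.$$

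Equivalently,

$$(a-i)f_+-(a+i)f_-=-iE\,(f_+-f_-).\tag{S3}$$

Stirling's formula gives $\Gamma(w+w_1)/\Gamma(w+w_2)=w^{w_1-w_2}(1+O(1/|w|))$ as $|w|\to\infty$ in $\operatorname{Re}w\ge0$, uniformly for bounded $w_1,w_2$. Hence, uniformly in $|\xi|\le1$ and in the respective closed half-planes, $f_\pm$ is bounded for $|z|\le2$, and

$$f_\pm(\xi,z)=\frac{(-z)^\mu}{2i\cosh\pi\xi}+O(|z|^{-3/2})\qquad(|z|\ge2).\tag{S4}$$

Here $\arg(-z)\in[-\pi,0]$ for $f_+$ and $\arg(-z)\in[0,\pi]$ for $f_-$. The two leading terms agree on the negative real axis. On the positive axis they differ by $x^\mu$, because $e^{-i\pi\mu}-e^{i\pi\mu}=2i\cosh\pi\xi$. Thus

$$\big|f_+(\xi,x)-f_-(\xi,x)-1_{x>1}x^\mu\big|\le C(1+|x|)^{-3/2}.\tag{S5}$$

Now set $g_t(\xi)=g(\xi)e^{-i\lambda\xi+itE}$ and

$$F_\pm(t,z)=\frac1{\sqrt{2\pi}}\int g_t(\xi)f_\pm(\xi,z)\,d\xi,\qquad\psi(t)=F_+(t,\cdot)-F_-(t,\cdot).$$

By (S4) and one integration by parts in $\xi$, we have $F_\pm(t,z)=O(|z|^{-1/2}/\log|z|)$ for $|z|\ge2$, at fixed $t$ and $\lambda$. So $F_\pm$ has uniformly bounded $L^2$ norms on the horizontal lines of its half-plane. By the Paley–Wiener theorem, $F_+$ contains only positive momenta and $F_-$ only negative ones. Therefore $V\psi=-F_+-F_-$, and (S3) gives $(a+iV)\psi=-\dot\psi$.

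By (S5), $\psi(t)$ differs from

$$\psi^{(0)}(t,x)=\frac{1_{x>1}}{\sqrt{2\pi}}\int g_t(\xi)\,x^\mu\,d\xi$$

by at most $C\|g_t\|_1\le C\sqrt{2\kappa}\,\|g_t\|_2$ in norm. Plancherel's theorem gives $\|\psi^{(0)}(t)\|\le\|g_t\|_2$. So $\psi(t)$ is the image of $g_t$ under a fixed bounded linear map on $L^2[-1,1]$. Since $|E|\le\pi\kappa$ on the support of $g$, smoothness and the bounds in (S1) follow.

At $t=0$ we have $\psi^{(0)}=1_{x>1}\varphi_\lambda$. Also $\varphi_\lambda(x)=e^{-\lambda/2}\varphi_0(e^{-\lambda}x)$, so $\|1_{x\le1}\varphi_\lambda\|\to0$. This is the first part of (S2).

For the second part, substitute $x=e^w$:

$$\|\psi^{(0)}(t)\|^2=\frac1{2\pi}\int_0^\infty\Big|\int g(\xi)e^{i\chi(\xi)}d\xi\Big|^2dw,\qquad\chi(\xi)=(w-\lambda)\xi+t\tanh\pi\xi .$$

If $t\ge(1+\epsilon)^2\lambda/\pi$, then on the support of $g$

$$\chi'\ge w-\lambda+\frac{\pi t}{1+\epsilon}\ge w+\epsilon t,\qquad|\chi''|\le Ct .$$

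An integration by parts bounds the inner integral by a constant, depending on $g$ and $\epsilon$, times $(w+\epsilon t)^{-1}$. Hence $\|\psi^{(0)}(t)\|^2=O(1/t)$, which completes the proof. ∎

### C. Proof of Lemma 4

The reflection $y\to-y$ fixes $\Phi$ and $\alpha$ and sends $H$ to $-H$, so we may take $\theta>0$. Put $\beta=1-\epsilon$, and fix $\kappa$ and $g$ as in Lemma 7. Limits are taken as $\theta\to0$.

*Rescaling around the absorbing layer.* Define $k$ and $\lambda$ by

$$k=\log\frac1{\beta\theta},\qquad e^{-\lambda}=\epsilon\,k^{-1-\epsilon}.$$

Then $\lambda=(1+\epsilon+o(1))\log\log(1/\theta)$. Apply the unitary $f(x)\mapsto e^{-\lambda/2}f(-k^{-\epsilon}+e^{-\lambda}x)$, which commutes with $V$. Translations are strongly continuous and $k^{-\epsilon}\to0$, so this unitary sends $\varphi_0$ to $\varphi_\lambda+o(1)$. It turns $\alpha$ into $\beta\theta\,b$, where

$$b(x)=\exp\!\big(k-k(1-\epsilon x/k)^{-1/\epsilon}\big)\quad\text{for }x<k/\epsilon,$$

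and $b(x)=0$ otherwise. For $|x|\le k^{1/4}$ we have $\log b(x)=-x+O(k^{-1/2})$. Both $a=e^{-x}$ and $b$ are nonincreasing, so

$$\eta:=\sup_x\Big|\frac1{1+b(x)}-\frac1{1+a(x)}\Big|=O(k^{-1/2}).\tag{S6}$$

We work in these coordinates from now on.

*An approximate solution in continuous time.* Let $\psi$ be the curve of Lemma 7, and put $\zeta=\frac{2a}{1+a}\psi$. Since $4a^2/(1+a)^2\le a$, Eq. (S1) gives

$$\|\zeta\|^2\le\langle\psi,a\psi\rangle=-\operatorname{Re}\langle\psi,\dot\psi\rangle\le C\kappa,\qquad\|\dot\zeta\|\le2\|\dot\psi\|\le C\kappa .$$

Let $c_s=e^{-i\epsilon sD}c=c(\cdot-\epsilon s)$, and let $\Sigma_-=(1-\Sigma)/2$ be the projector onto $y<0$. Define

$$\Psi(s)=c_s\otimes\psi(\beta s)-\Sigma_-c_s\otimes\zeta(\beta s),\qquad R=\dot\Psi+(\beta a+iH)\Psi .$$

Using $iV\psi=-\dot\psi-a\psi$ and $a\zeta=2a\psi-\zeta$, we find that the terms containing $a\psi$ cancel:

$$R=\beta\,\Sigma_-c_s\otimes(2\dot\psi+\zeta-\dot\zeta)-\Sigma_-\dot c_s\otimes\zeta-iH(\Sigma_-c_s\otimes\zeta).$$

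Here $\psi$, $\zeta$ and their derivatives are evaluated at $\beta s$. As $c$ is a fixed Schwartz function,

$$\|R(s)\|\le C\sqrt\kappa\,(1+\epsilon s)^{-2}.\tag{S7}$$

The identity $a\psi=-\dot\psi-iV\psi$ and (S1) also show that the curves $(1+a)\Psi$ and $\dot\Psi$, and their first derivatives, are bounded by $C$.

*Discrete time.* Put

$$\tilde\Psi=\frac{1+a}{1+b}\Psi=\Psi+\Delta,\qquad\Delta=\Big(\frac1{1+b}-\frac1{1+a}\Big)(1+a)\Psi .$$

Then $\|\Delta\|+\|\dot\Delta\|\le C\eta$ and $b\tilde\Psi=a\Psi-\Delta$. Taylor expansion gives, uniformly in $s\ge0$,

$$(1+\beta\theta b)\,\tilde\Psi(s+\theta)-(\cos\theta-i\sin\theta\,H)\,\tilde\Psi(s)=\theta R(s)+O(\theta^2+\theta\eta).$$

Applying the contraction $(1+\beta\theta b)^{-1}$ turns the left side into $\tilde\Psi(s+\theta)-Z_\theta\tilde\Psi(s)$. Since $Z_\theta$ is a contraction, these errors add over the steps. By (S7),

$$\|Z_\theta^n\tilde\Psi(0)-\tilde\Psi(n\theta)\|\le C\sqrt\kappa\,(\theta+1/\epsilon)+Cn\theta\,(\theta+\eta).$$

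Take $n=\lceil(1+\epsilon)^2\lambda/(\pi\beta\theta)\rceil$. Then $n\theta=O(\log k)$, so the last term tends to zero by (S6). By (S2) and the bounds on $\zeta$ and $\Delta$, both $\|\tilde\Psi(0)-\Phi\|$ and $\|\tilde\Psi(n\theta)\|$ are at most $C\sqrt\kappa+o(1)$. Thus

$$\limsup_{\theta\to0}\|Z_\theta^n\Phi\|\le C\sqrt\kappa/\epsilon ,$$

which is smaller than $\sqrt\delta$ if $\kappa$ is small enough. Finally, $(1+\epsilon)^3/\beta<(1-\epsilon)^{-4}$. For small $\theta$, our $n$ is therefore below the threshold in the lemma, and further steps can only decrease the norm. ∎

### D. Proof of Lemma 5

Recall that $r=\delta^{-3}$, that $\theta_k\le\delta^6$, and that $t_{k-1}\ge r\theta_k$. Implied constants depend only on the family.

*Initial vectors.* For $m\ge0$,

$$\langle\Omega,W^m\Omega\rangle=\frac1{\bar T_{\rm FA}}\sum_{\nu\ge0}P_\infty(T>\nu+m)\ge1-\frac m{\bar T_{\rm FA}}.$$

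Let $\Omega'$ be the projection of $\Omega$ onto the spectral subspace $|W-1|\le\theta_K$, and let $n=\lceil4/\theta_K\rceil$. The average $n^{-1}\sum_{m=0}^{n-1}W^m$ has norm at most $1/2$ on the complement of that subspace. Taking its expectation in $\Omega$ gives

$$1-\frac{n-1}{2\bar T_{\rm FA}}\le1-\frac12\|\Omega-\Omega'\|^2 .$$

By (10), $\|\Omega-\Omega'\|^2\le4/r$.

Next, $\|(W_k-1)\Omega'\|\le\theta_k\|G\|+\theta_K=O(\theta_k)$. Since $|e^{ix}-1|\ge2|x|/\pi$ on $[-\pi,\pi]$, we get $\|H_k\Omega'\|=O(1)$. Let $\phi_k(0)$ be the projection of $\Omega'$ onto the spectral subspace $|H_k|\le1/\delta$. Chebyshev's inequality gives $\|\phi_k(0)-\Omega'\|=O(\delta)$, and hence $\|\phi_k(0)-\Omega\|=O(\delta)$. Moreover $\|H_k\phi_k(s)\|=O(1)$ for all $s$, so $\|u_k\|=O(1)$.

*Part (a).* Let $v$ lie in the subspace $|H_k|\le1/\delta$. Expanding $W^\dagger=e^{-i\theta_kG}e^{i\theta_kH_k}$ gives

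$$(W^\dagger-1)v=i\theta_k(H_k-G)v+O(\theta_k^2/\delta^2)\|v\| .\tag{S8}$$

In particular,

$$\|(1-P_{k-1})v\|\le\frac{\|(W^\dagger-1)v\|}{t_{k-1}}=O\Big(\frac1{r\delta}\Big)\|v\| .$$

The choices $v=\phi_k$ and $v=H_k\phi_k$ prove the first two claims. For the third, apply $P_k$ to (S8) with $v=\phi_k$. This gives $\|P_ku_k\|\le t_k/\theta_k+O(\theta_k/\delta^2)=O(\delta)$.

*Part (b).* We use the following fact. If $m\ge1$ and $\langle v,W^nv\rangle=0$ for all $n\ge m$, then

$$\|P_jv\|^2\le m\,t_j\,\|v\|^2 .\tag{S9}$$

Indeed, the spectral measure of $v$ has at most $2m-1$ nonzero Fourier coefficients, so it has a density bounded by $m\|v\|^2/\pi$. The arc $|e^{ix}-1|\le t_j$ has length at most $\pi t_j$.

Fix $s\le\ell^3$. Put $m=\lfloor s/\theta_k\rfloor$ and $\Omega_m=W_k^m\Omega\in\mathcal H$. The bounds on $\phi_k(0)-\Omega$ and $H_k\phi_k$ give

$$\|\phi_k(s)-\Omega_m\|=O(\delta+\theta_k)=O(\delta).\tag{S10}$$

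Suppose that in each of the $m$ perturbed uses we replaced $e^{-i\theta_kG_0}S$ by the exact isometry of Lemma 3(ii). The component of $\Pi\Omega_m$ in $\mathcal H_{\nu+m}$ would then have squared norm $P_\nu^{\theta_k}(T>\nu+m)/\bar T_{\rm FA}$. The replacement changes the vector by $O(m\theta_k^2)=O(\delta)$, so

$$\|\Pi\Omega_m\|\le\sqrt{p_k(s)}+O(\delta).\tag{S11}$$

The vector $(1-\Pi)\Omega_m$ vanishes if $m=0$. Otherwise it is supported on records whose alarm has age $n-T\in\{0,\dots,m-1\}$, where $n$ labels the summand $\mathcal H_n$. Each application of $W$ increases that age by one, so (S9) applies:

$$\|P_k(1-\Pi)\Omega_m\|^2\le mt_k\le\ell^3/r\le\delta^2 .$$

Together with (S10) and (S11), this proves the first inequality in (b).

For the second, let $\Lambda=\bigoplus_nSS^\dagger$, acting on the output and environment of the latest use. This projector commutes with $\Pi$, and its range contains $\Omega$ and $W\mathcal H$. Hence $\Lambda\Omega_m=\Omega_m$, and $\|S^\dagger G_0S\|=\omega$ gives

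$$\|\Lambda G\Omega_m\|\le\omega\|\Pi\Omega_m\| .$$

The remainder $v=(1-\Lambda)G\Omega_m$ lies in $\mathcal H$ and is orthogonal to $W\mathcal H$. So $\langle v,W^nv\rangle=0$ for all $n\ge1$, and (S9) gives $\|P_0v\|^2\le t_0\|G\|^2=O(\delta^2)$. With (S10) and (S11), this proves the second inequality. ∎

### E. Known size or known time

In a Ramsey experiment of length $n$, the state $|+\rangle$ passes $n$ times through the qubit channel of Lemma 3(i), and the alarm is raised if $|-\rangle$ is then found. The experiment is silent. If all its uses come after the change, it fires with probability $\sin^2(n\omega\theta)+O(n\theta^2)$.

If $\theta$ is known, repeat the experiment of length $n=\lceil\pi/(2\omega|\theta|)\rceil$ indefinitely. At most one repetition straddles the change, and each later one fires with probability $1-o(1)$. Thus $\bar\tau^\star(\theta)\le(\pi+o(1))/(\omega|\theta|)$.

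If $\nu$ is known, start at that time and perform five experiments of each of the lengths $1,2,4,\dots$ in turn. For small $\theta$, one of these lengths satisfies $\pi/4\le n\omega|\theta|\le\pi/2$. After $N=\lceil5\pi/(\omega|\theta|)\rceil$ uses, the probability of no alarm is therefore at most $(1/2+o(1))^5<3^{-3}$. Interleaving independent copies as in (9), with $q=3$, gives a silent strategy that does not depend on $\theta$ and has $\mathbb E^\theta_\nu[T-\nu]=O(1/|\theta|)$.
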